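# THE ENTROPY IN LEARNING THEORY WHEN THE MARGINAL MEASURE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konyagin and Temlyakov proposed to measure the entropy of a class $W$ in $L_2(\rho_X)$, the norm of the error. Their estimator for a general class requires the marginal measure $\rho_X$. We determine what can be achieved without it. Let $W$ be an arbitrary subset of a Hölder ball of smoothness $s$ on $[0,1]^d$, and let $\epsilon_n(W,L_2(\rho_X))\le Dn^{-r}$, $r\ge s/d$. We prove that the optimal worst-case squared error from $m$ observations is, up to logarithmic factors,
$$m^{-\frac{2r}{1+2r}}+m^{-\frac{2s(1+4r)}{d+4s}}.$$
The first term is the optimal error for known $\rho_X$. If $d<(2+4\sqrt2)s$, one estimator independent of $\rho_X$ attains it for all $r$, with no logarithmic loss. The constant $2+4\sqrt2$ is sharp. We also find how many unlabeled points replace the knowledge of $\rho_X$. The main tool is a theorem on nets that serve all measures at once.

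## 1. Introduction

This paper is about regression in the setting of Cucker and Smale [CS]. Let $X\subset\mathbb R^d$ be a Borel set, and let $\rho$ be a Borel probability measure on $X\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho(x)=E(y|x)$. We observe $m$ independent pairs distributed according to $\rho$. We also allow $l-m\ge0$ further independent points from $\rho_X$ without outputs. The usual setting is $l=m$.

From these data, denoted by $z$, we build an estimator $f_z$. Its error is $\|f_z-f_\rho\|^2_{L_2(\rho_X)}$. We assume that $f_\rho$ belongs to a known class $W$ of Borel functions with values in $[-1,1]$.

The entropy number $\epsilon_n(W,B)$ is the infimum of those $\epsilon$ for which $2^n$ balls of $B$, of radius $\epsilon$ and with centers in $W$, cover $W$. Two restrictions have been studied, one in the uniform norm and one in the norm of the error:
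$$\epsilon_n(W,\mathcal C)\le Dn^{-a},\qquad n=1,2,\dots,\tag{1.1}$$
$$\epsilon_n(W,L_2(\rho_X))\le Dn^{-r},\qquad n=1,2,\dots.\tag{1.2}$$
Konyagin and Temlyakov proved the following results, which we quote without their confidence bounds.

**Theorem 1.1 [KT1].** *Under (1.1), an estimator independent of $\rho_X$ has error $O(m^{-2a/(1+2a)})$ with high probability.*

**Theorem 1.2 [KT2].** *Under (1.2) with $r<1/2$, empirical risk minimization over a suitable net of $W$ in $L_2(\rho_X)$ has error $O((\ln m/m)^{2r/(1+2r)})$ with high probability.*

For known $\rho_X$ the right order under (1.2) is $m^{-2r/(1+2r)}$ for all $r>0$ (see [YB], [Bi], or Lemma 3.1 below). For a given class, $r$ may be much larger than $a$, but the net in Theorem 1.2 is built from $\rho_X$. The paper [KT2] points out this conflict and removes it for classes defined by certain sequences of subspaces. We ask how much of the gain from (1.2) survives for a general class when $\rho_X$ is unknown.

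Some additional assumption is needed. Benedek and Itai [BI] conjectured that entropy bounded uniformly over a family of marginals implies learnability, and this was disproved in [DKRZ]. Further separations are given in [GPS], [G]. Recent procedures based on the geometry of $L_2(\rho_X)$ assume that its distances are known up to a constant factor [BM]. The standard substitute for this knowledge is a net in the empirical metric [RST]. However, [KT2, Proposition 2.1] shows that under (1.2) the empirical metric may be very different from the true one.

We add only a smoothness assumption, of arbitrarily small order. Let $H^s$ be the unit ball of the Hölder space of order $s>0$ on $[0,1]^d$. The class $W\subset H^s$ is otherwise arbitrary, and nothing is assumed about a density of $\rho_X$. Put
$$a:=\frac sd,\qquad \kappa:=\frac{a(1+4r)}{1+4a}=\frac{s(1+4r)}{d+4s}.$$
Such a class satisfies (1.1), so the case of interest is $r\ge a$.

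**Theorem 1.3.** *Let $W\subset H^s$ and $l\ge m\ge2$. There is an estimator $f_z$, depending only on $W,s,m,l$, with the following property. Let $r,D,\gamma>0$, let $f_\rho\in W$, and let (1.2) hold. Then each of the inequalities*
$$\|f_z-f_\rho\|^2_{L_2(\rho_X)}\le C(1+D^2)(\ln m)^3\big(m^{-\frac{2r}{1+2r}}+l^{-2\kappa}\big),\tag{1.3}$$
$$\|f_z-f_\rho\|^2_{L_2(\rho_X)}\le C(\gamma)(1+D^2)\big(m^{-\frac{2r}{1+2r}}+l^{-2\kappa+\gamma}\big)\tag{1.4}$$
*holds with probability at least $1-4\exp(-m^{1/(1+2r)})$.*

Here and below the positive constants $C,c$ may depend on $s,d,r$, but not on $W$ or $\rho$.

Both exponents are sharp. Define
$$e(m,l):=\sup_{W\subset H^s}\ \inf_{f_z}\ \sup_\rho\ E\|f_z-f_\rho\|^2_{L_2(\rho_X)},$$
where $\rho$ runs over the measures with $f_\rho\in W$ that satisfy (1.2) with $D=1$.

**Theorem 1.4.** *For $r\ge a$ and $l\ge m\ge2$,*
$$e(m,l)\ge c\big(m^{-\frac{2r}{1+2r}}+(l\ln l)^{-2\kappa}\big).$$
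*The second term is a lower bound even if the exact values of $f_\rho$ are given at all $l$ points.*

The inequality $\kappa>r/(1+2r)$ is equivalent to $d/s<2+8r+1/r$. This gives the following result.

**Corollary 1.1.** *Let $r\ge s/d$. If $d/s<2+8r+1/r$, then $e(m,m)\asymp m^{-2r/(1+2r)}$. If $d/s>2+8r+1/r$, then $e(m,m)$ has the larger order $m^{-2\kappa}$, up to logarithmic factors. In the latter case $l=m^\vartheta$ points restore the order $m^{-2r/(1+2r)}$ if $\vartheta>r/((1+2r)\kappa)$, and do not restore it if $\vartheta<r/((1+2r)\kappa)$.*

The minimum of $2+8r+1/r$ is $2+4\sqrt2=7.65\ldots$. For example, for classes of Lipschitz functions, ignorance of $\rho_X$ does not change the optimal order in dimensions $d\le7$. In dimension $8$ it costs a power of $m$ exactly when $1/4<r<1/2$.

Theorem 1.3 does not follow from (1.1) and (1.2), and it fails for the empirical optimum over $W$ (see Section 5). It rests on a fact from approximation theory, whose simplest form is the following.

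**Theorem 1.5.** *Let $X$ consist of $n$ points, $W\subset[-1,1]^X$, $1\le k\le n$ and $0<\eta\le1/2$. There is a set of functions $\mathcal H$ with $\ln|\mathcal H|\le Ck\ln^3(n/\eta)$ such that for every probability measure $\mu$ on $X$ and every $f\in W$*
$$\min_{h\in\mathcal H}\|f-h\|_{L_2(\mu)}\le\eta+C\sqrt{\ln(1/\eta)}\,\Big(\frac nk\Big)^{1/4}\epsilon_k(W,L_2(\mu)).$$
*The constant $C$ is absolute. The exponent $1/4$ cannot be decreased, whatever powers of the logarithms are allowed.*

Several ingredients come from earlier work. The second draw from a posterior distribution in Lemma 2.1 is modelled on the proof of the spread lemma in [MNSZ]. The passage from weak approximation to majorities or medians is a known device [I], [MY], [HKS]. Covers derived from learning procedures appear in [HKLM]. Our lower estimate uses the idea of [DKRZ] of hiding the target among functions that are nearly zero, together with a code that keeps the domain small.

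We construct the nets in Section 2 and the estimator in Section 3. The lower estimates are proved in Section 4.

## 2. Universal nets

Let $0<t\le1$. We call $W$ *$(n,q,t)$-local* if $X$ can be split into at most $n$ Borel sets $Q$, called cells, with the following property. For each cell there is a linear space $L_Q$ of bounded Borel functions on $Q$, with $\dim L_Q\le q$, such that every $f\in W$ satisfies $|f-u|\le t$ on $Q$ for some $u\in L_Q$.

In this section the constants depend only on $q$, and $K:=4q+29$.

A function chosen after the sample has been seen can be far from its approximant at every sample point. The first lemma limits this effect when the function is chosen at random and little is disclosed about the sample.

Let $\theta$ be a random element of a finite set, and let $\nu_\theta$ be probability measures on the set of cells. Given $\theta$, draw $Q_1,\dots,Q_p$ independently from $\nu_\theta$. Call an index $i$ *light* if $\nu_\theta(Q_i)\le(np)^{-1/2}$, and *heavy* otherwise. The *record* $w$ consists of $Q_1,\dots,Q_p$ and the set of light indices. It takes at most $(2n)^p$ values. Let $P_w$ be the conditional law of $\theta$ given $w$. Draw $\theta'$ from $P_w$, independently of $\theta$ given $w$.

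**Lemma 2.1.** *Let $b>0$, and let $B(\theta,\theta')$ be sets of cells with $\nu_\theta(B(\theta,\theta'))\le b$. Then for $1\le v\le p$*
$$\mathrm{Prob}\{Q_i\in B(\theta,\theta')\text{ for at least }v\text{ light }i\}\le2\binom pv\big(b\sqrt{n/p}\big)^{v/2}.\tag{2.1}$$
*Also*
$$E\max_{B:\,\nu_\theta(B)\le b}\frac1p\#\{\text{heavy }i:Q_i\in B\}\le\big(b+b\sqrt{n/p}\big)^{1/2}.\tag{2.2}$$

*Proof.* Fix a set $I$ of $v$ indices and condition on the part of the record outside $I$. Let $P$ be the resulting law of $\theta$. For a tuple of cells $\omega=(\omega_i)_{i\in I}$, let $\phi_\theta(\omega)$ be the probability, given $\theta$, that all $i\in I$ are light and have $Q_i=\omega_i$. Then $\phi_\theta(\omega)\le(np)^{-v/2}$. Put $\phi:=\sum_\theta P(\theta)\phi_\theta$.

The conditional probability that all $i\in I$ are light and have $Q_i\in B(\theta,\theta')$ equals
$$\sum_{\theta,\theta'}P(\theta)P(\theta')\sum_{\omega\in B(\theta,\theta')^I,\ \phi(\omega)>0}\frac{\phi_\theta(\omega)\phi_{\theta'}(\omega)}{\phi(\omega)}.$$
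The tuples with $\phi(\omega)<\tau$ contribute at most $n^v\tau$. The others contribute at most $b^v(np)^{-v/2}/\tau$. Choosing $\tau$ to make these bounds equal and summing over $I$, we get (2.1).

To prove (2.2), let $N_Q$ be the number of indices with $Q_i=Q$. Let $\sum'$ denote summation over the cells of measure greater than $(np)^{-1/2}$. There are at most $\sqrt{np}$ such cells. By the Cauchy–Schwarz inequality, the square of the maximum in (2.2) is at most
$$b\,{\sum}'\frac{N_Q^2}{p^2\nu_\theta(Q)}.$$
Since $E(N_Q^2|\theta)\le p^2\nu_\theta(Q)^2+p\nu_\theta(Q)$, this has expectation at most $b(1+\sqrt{n/p})$. The lemma is proved.

**Lemma 2.2.** *Let $W$ be $(n,q,t)$-local, let $1\le k\le n$ and $R\ge5$ be integers, and put $\beta:=R^{-14}\sqrt{k/n}$. There is a nonempty set $V\subset W$ with*
$$\ln|V|\le CR^3k\ln(2n/t)\tag{2.3}$$
*and the following property. If a probability measure $\nu$ satisfies $\epsilon_k(W,L_2(\nu))^2<\beta t^2$, then for every $f\in W$ there is $g\in V$ with*
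$$\nu\{|f-g|>Kt\}\le K/R.$$

*Proof.* Call the pairs $(\nu,f)$ in the statement admissible. For each such $\nu$, Chebyshev's inequality gives a map $\pi_\nu:W\to W$ with at most $2^k$ values such that
$$\nu\{|g-\pi_\nu g|>t\}\le\beta,\qquad g\in W.\tag{2.4}$$
Let $B(\nu,g)$ consist of the cells of positive measure in which the set in (2.4) has conditional measure greater than $R^{-2}$. Their total measure is at most $b:=R^{-12}\sqrt{k/n}$. Put $p:=R^3k$ and $v:=Rk$.

*Step 1. A random approximant.* Let $\Theta$ be a finite set of admissible pairs. Choose $\theta_0=(\nu_0,f_0)$ uniformly from $\Theta$ and generate the record $w$. Draw $\theta_j=(\nu_j,f_j)$, $j=1,\dots,R$, independently from $P_w$, and write $\pi_j:=\pi_{\nu_j}$. The *signature*
$$\sigma(g):=(\pi_1g,\dots,\pi_Rg)$$
takes at most $2^v$ values. Draw $\theta_*=(\nu_*,f_*)$ from $P_w$ conditioned on $\sigma(f_*)=\sigma(f_0)$. Finally, given all this, draw independent points $x_{ij}$ from $\nu_j(\cdot|Q_i)$, for $1\le i\le p$ and $0\le j\le R$.

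We will prove that
$$E\,\nu_0\{|f_0-f_*|>(4q+4)t\}\le(q+14)/R.\tag{2.5}$$

*Step 2. The maps $\pi_j$ are accurate at the sample points.* Let $i$ be an independent uniformly distributed index. We claim that
$$\mathrm{Prob}\{|g-\pi_jg|(x_{ij})>t\}\le4R^{-2}\tag{2.6}$$
in the following $2R+1$ cases: $j\ge1$ and $g=f_0$; $j\ge1$ and $g=f_*$; $j=0$ and $g=f_*$.

Let $F$ be the event that $Q_{i'}\in B(\nu_j,g)$ for at least $v$ light indices $i'$. For $j\ge1$, both $(w,\theta_j,\theta_0)$ and $(w,\theta_j,\theta_*)$ have the law of $(w,\theta,\theta')$ in Lemma 2.1. Since $\binom pv\le(eR^2)^v$, inequality (2.1) gives
$$\mathrm{Prob}\,F\le\alpha:=2(eR^{-4})^v.$$

For $j=0$, condition on $w,\theta_1,\dots,\theta_R$. The law of $(\theta_0,\theta_*)$ has density at most $1/P_w\{\sigma=\sigma(f_0)\}$ with respect to $P_w\times P_w$. The denominator is less than $\tau$ with probability at most $2^v\tau$. Therefore
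$$\mathrm{Prob}\,F\le\inf_{\tau>0}(2^v\tau+\alpha/\tau)=2\sqrt2\,(2eR^{-4})^{v/2}.$$
Thus $\mathrm{Prob}\,F\le R^{-2}$ in all cases.

Hence the probability that $i$ is light and $Q_i\in B(\nu_j,g)$ is at most $v/p+R^{-2}=2R^{-2}$. By (2.2), the probability that $i$ is heavy and $Q_i\in B(\nu_j,g)$ is at most $\sqrt2R^{-6}\le R^{-2}$. If $Q_i\notin B(\nu_j,g)$, the event in (2.6) has conditional probability at most $R^{-2}$. This proves (2.6).

*Step 3. Passing to the measure $\nu_0$.* Consider the evaluations at $x_{i0},\dots,x_{iR}$ as functionals on $L_{Q_i}$. Among them choose a basis of their span with the largest absolute determinant. By Cramer's rule, each of the others is a combination of these at most $q$ functionals with coefficients in $[-1,1]$. Given $w$, the points $x_{i0},\dots,x_{iR}$ are exchangeable. So, with probability at least $1-q/(R+1)$,
$$|u(x_{i0})|\le q\max_{1\le j\le R}|u(x_{ij})|\quad\text{for all }u\in L_{Q_i}.\tag{2.7}$$

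Suppose that (2.7) holds and that none of the events in (2.6) occurs. The signatures of $f_0$ and $f_*$ agree, so $|f_0-f_*|(x_{ij})\le2t$ for $j\ge1$. On $Q_i$ the function $f_0-f_*$ is within $2t$ of an element of $L_{Q_i}$. Thus $|f_0-f_*|(x_{i0})\le(4q+2)t$, and $x_{i0}$ lies outside
$$S:=\{|f_0-\pi_0f_*|>(4q+3)t\}.$$
Consequently $\mathrm{Prob}\{x_{i0}\in S\}\le(q+12)/R$.

Given $\theta_0$, the points $x_{10},\dots,x_{p0}$ are independent with law $\nu_0$, and $S$ is one of at most $2^k$ sets determined by $\theta_0$. By Hoeffding's maximal inequality, the largest excess of measure over empirical frequency among these sets has expectation at most $(k\ln2/(2p))^{1/2}\le1/R$. Hence $E\nu_0(S)\le(q+13)/R$. Together with (2.4), this gives (2.5).

*Step 4. A deterministic set.* The choices of $\theta_1,\dots,\theta_R$ and $\theta_*$ can be made in advance, independently of $(\theta_0,w)$, for each possible record and signature. Fix an outcome of these choices for which (2.5) still holds. Now $f_*$ ranges over at most $(2n)^p2^v$ functions. By Markov's inequality, for at least half of the pairs $(\nu,f)\in\Theta$ one of these functions $g$ satisfies
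$$\nu\{|f-g|>(4q+4)t\}\le(2q+28)/R.\tag{2.8}$$
Repeat the construction with the remaining pairs. We obtain a set $V$ of at most $(1+\log_2|\Theta|)(2n)^p2^v$ functions that provides (2.8) for all of $\Theta$.

It remains to choose $\Theta$. The approximants in $L_Q$ have uniform norm at most $2$. Split the unit ball of the dual of $L_Q$ into at most $(9/t)^q$ Borel sets of diameter at most $t/2$. Through the evaluation functionals, this splits $X$ into $n'\le n(9/t)^q$ parts $U$, on each of which every $f\in W$ has oscillation at most $3t$. Fix points $x_U\in U$.

Call two admissible pairs equivalent if they have the same numbers $\lfloor Rn'\nu(U)\rfloor$ and $\lfloor f(x_U)/t\rfloor$ for all $U$. Let $\Theta$ contain one pair from each equivalence class. Then $|\Theta|\le((Rn'+1)(2/t+2))^{n'}$, which gives (2.3).

Let $(\nu,f)$ be equivalent to $(\tilde\nu,\tilde f)\in\Theta$, and let $g$ satisfy (2.8) for the latter pair. If $|f-g|>Kt$ somewhere on $U$, then $|\tilde f-g|>(K-13)t$ everywhere on $U$. Also $\sum_U|\nu(U)-\tilde\nu(U)|\le1/R$. Therefore $\nu\{|f-g|>Kt\}\le(2q+29)/R\le K/R$. The lemma is proved.

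We next make the exceptional set proportional to the squared entropy number.

**Theorem 2.1.** *Let $W$ be $(n,q,t)$-local, and let $k\ge1$ and $R\ge16K^2$ be integers. There is $V\subset W$ satisfying (2.3) with the following property. For every probability measure $\mu$, every $f\in W$ and every odd $T$, some pointwise median $u$ of $T$ elements of $V$, with repetitions allowed, satisfies*
$$\mu\{|f-u|>Kt\}\le R^{14}t^{-2}\sqrt{n/k}\;\epsilon_k(W,L_2(\mu))^2+R^{-T/4}.\tag{2.9}$$
*If $k\ge n$, the set on the left can be made empty.*

*Proof.* The class $W$ is within $t$ of a ball of radius $2$ in a space of dimension at most $nq$. So it has a uniform $4t$-net of at most $(5/t)^{nq}$ elements. This settles the case $k\ge n$.

For $k<n$ take $V$ from Lemma 2.2. Let $\delta_0$ be the first term on the right of (2.9). We may assume $\delta_0<1$, and we take $\delta\in(\delta_0,1)$. Every probability measure $\nu\le\mu/\delta$ satisfies the hypothesis of Lemma 2.2.

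Put $S_g:=\{|f-g|>Kt\}$. The vectors $(\nu(S_g))_{g\in V}$, $\nu\le\mu/\delta$, form a convex set, and none of them has all coordinates greater than $K/R$. By the separation theorem there is a probability vector $(\alpha_g)$ such that $\varphi:=\sum_g\alpha_g1_{S_g}$ satisfies $\int\varphi\,d\nu\le K/R$ for all these $\nu$. It follows that $\mu\{\varphi>K/R\}<\delta$, since otherwise we could take for $\nu$ the normalized restriction of $\mu$ to this set.

Draw $T$ functions independently according to $(\alpha_g)$. At a point where $\varphi\le K/R$, their median differs from $f$ by more than $Kt$ with probability at most $2^T(K/R)^{T/2}\le R^{-T/4}$. So for some median the left side of (2.9) is at most $\delta+R^{-T/4}$. There are finitely many medians, and we let $\delta\to\delta_0$. The theorem is proved.

We now combine different values of $t$. Fix integers $R\ge16K^2$, $J\ge1$ and $k_1,\dots,k_J\ge1$. Put $t_j:=R^{-j}$ and $T:=8J+1$. Suppose that $W$ is $(n_j,q,t_j)$-local for $1\le j\le J$, and let $V_j$ be the set from Theorem 2.1 with $k=k_j$.

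For each choice of medians $u_j$ of $T$ elements of $V_j$ define
$$h_0:=0,\qquad h_j:=\operatorname{med}(h_{j-1}-Kt_{j-1},\ u_j,\ h_{j-1}+Kt_{j-1}).$$
Let $\mathcal H_j$ be the family of all $h_j$, indexed by these choices, and put $\mathcal H:=\mathcal H_J$. Every $h=h_J\in\mathcal H$ satisfies
$$|h|\le1,\qquad |h-h_j|\le2Kt_j,\quad 0\le j\le J.\tag{2.10}$$
A median is $1$-Lipschitz for the maximum norm of its arguments. So if $h$ and $h'$ are built from $g_1,\dots,g_{TJ}\in W$ and $g'_1,\dots,g'_{TJ}\in W$, then pointwise
$$|h-h'|\le\max_i|g_i-g'_i|.\tag{2.11}$$

**Lemma 2.3.** *For every probability measure $\mu$ and every $f\in W$ there is $h\in\mathcal H$ with*
$$\|f-h\|^2_{L_2(\mu)}\le Ct_J^2+CR^{16}\sum_{j:\,k_j<n_j}\sqrt{n_j/k_j}\;\epsilon_{k_j}(W,L_2(\mu))^2.$$

*Proof.* Choose $u_j$ by Theorem 2.1 and put $S_j:=\{|f-u_j|>Kt_j\}$. Projection onto an interval that contains $f(x)$ does not increase the distance to $f(x)$. By induction, $|f-h_j|\le Kt_j$ outside $S_1\cup\dots\cup S_j$. If $j$ is the first index with $x\in S_j$, then (2.10) gives $|f-h|(x)\le3Kt_{j-1}$. Thus
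$$\|f-h\|^2_{L_2(\mu)}\le K^2t_J^2+9K^2R^2\sum_jt_j^2\mu(S_j).$$
It remains to use (2.9) and $R^{-T/4}\le t_J^2$.

*Proof of the estimate in Theorem 1.5.* Apply Lemma 2.3 with $q=1$, $n_j=n$, $k_j=k$, $R=16K^2$ and $J=\lceil C\ln(1/\eta)\rceil$. By (2.3), $\ln|\mathcal H|\le T\sum_j\ln|V_j|\le Ck\ln^3(n/\eta)$.

## 3. Upper estimates

We begin with a standard selection lemma (see [Ba]). Write $\mathcal E_z(h):=\frac1m\sum_{i\le m}(h(x_i)-y_i)^2$.

**Lemma 3.1.** *Let finitely many functions $|g_i|\le1$ have weights $p_i$ with $\sum_ie^{-p_i}\le1$. Let $f_z$ minimize $\mathcal E_z(g_i)+70p_i/m$. Then for every $A>0$, with probability at least $1-2e^{-A}$,*
$$\|f_z-f_\rho\|^2_{L_2(\rho_X)}\le\min_i\Big(3\|g_i-f_\rho\|^2_{L_2(\rho_X)}+\frac{280(p_i+A)}m\Big).$$

*Proof.* Let $d_i:=\|g_i-f_\rho\|^2_{L_2(\rho_X)}$. The variable $(g_i(x)-y)^2-(f_\rho(x)-y)^2$ is bounded by $4$, has mean $d_i$, and has second moment at most $16d_i$. By Bernstein's inequality, with the stated probability we have for all $i$
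$$|\mathcal E_z(g_i)-\mathcal E_z(f_\rho)-d_i|\le d_i/2+70(p_i+A)/m.$$
Comparing the minimizer with $g_i$ proves the lemma.

*Proof of Theorem 1.3.* We use only the following consequence of Taylor's formula, with $q=q(s,d)$:
$$W\text{ is }(n(t),q,t)\text{-local with }n(t)\le Ct^{-1/a},\qquad0<t\le1.\tag{3.1}$$

It is enough to consider small $\gamma$. We may assume $a\le1/4$. Indeed, (3.1) persists when $a$ decreases, and for $a=1/4$ we have $\kappa>r/(1+2r)$, so that the first terms in (1.3) and (1.4) absorb the second terms. They also absorb them for $l=\lceil m^{2+1/(2a)}\rceil$, where $l^{-2\kappa}\le m^{-1-4r}$. We discard any points beyond this number, and so may assume $\ln l\le C\ln m$.

*The estimator.* Reserve $\lfloor m/2\rfloor$ pairs for the final selection. Let $\hat\mu$ be the empirical measure of the other inputs, of which there are at least $l/2$. For all integers $R\ge16K^2$ and $J\ge1$ with $R^{2J}\le l$, form the family $\mathcal H$ of Section 2 with
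$$\eta:=R^{-J},\qquad n_j:=n(t_j),\qquad k_j:=\lceil l\eta^2t_j^{-2}\rceil.$$
List its members so that each next one is farthest in $L_2(\hat\mu)$ from the set of those already listed. Ties are broken by a fixed order. Give the $i$-th member the weight $2\ln(2RJi)$. Select $f_z$ from all these lists by Lemma 3.1, using the reserved pairs. If there are no lists, put $f_z:=0$.

Now fix $r,D,\rho$. Write $\mu:=\rho_X$, $A:=m^{1/(1+2r)}$, $\psi:=A/m$, and
$$\lambda:=\min\Big(\kappa,\ \frac r{1+2r-2a}\Big)\le\frac12.$$
We prove that for each integer $R\ge16K^2$, with probability at least $1-4e^{-A}$,
$$\|f_z-f_\rho\|^2_{L_2(\mu)}\le C(1+D^2)\Big[\Big(\frac{\ln l}{\ln R}\Big)^2\psi+R^{18}(\ln l)^3l^{-2\lambda}\Big].\tag{3.2}$$
This is trivial if $R>l^\lambda$. Otherwise choose $J\ge1$ with $l^{-\lambda}\le\eta<Rl^{-\lambda}$. The corresponding family $\mathcal H$ is one of those listed.

*Step 1. Approximation.* Put $\chi:=l\eta^2$. Consider $j$ with $k_j<n_j$, and let $\xi:=\chi t_j^{-2}\le l$. From $\xi\le k_j<n_j\le C(\xi/\chi)^{1/(2a)}$ we get $\xi\ge c\chi^{1/(1-2a)}$. The $j$-th term of the sum in Lemma 2.3 is at most
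$$CD^2(\xi/\chi)^{1/(4a)}\xi^{-1/2-2r}.$$
This is monotone in $\xi$. Evaluating it at the two ends of the range of $\xi$, we bound it by
$$CD^2\max\big(\eta^{-1/(2a)}l^{-(1+4r)/2},\ \chi^{-2r/(1-2a)}\big).$$
The first entry is at most $\eta^2$ because $\eta\ge l^{-\kappa}$. The second is at most $\eta^2$ because $\eta\ge l^{-r/(1+2r-2a)}$. Hence some $h^*\in\mathcal H$ satisfies
$$\|f_\rho-h^*\|^2_{L_2(\mu)}\le C(1+D^2)R^{16}J\eta^2.\tag{3.3}$$

*Step 2. Comparison of distances on $\mathcal H$.* By (2.3) and $l\eta^2\ge1$,
$$\ln|\mathcal H_j|\le CR^3(\ln l)^2\,l\eta^2t_j^{-2}.\tag{3.4}$$
For each $i\ge1$ with $2^{-i}\ge\eta$, let $j(i)$ be the least $j$ with $t_j\le2^{-i}$. Then $2^{-i}<Rt_{j(i)}$. For $h,h'\in\mathcal H$ put
$$S_i:=\{|h_{j(i)}-h'_{j(i)}|>8K2^{-i}\},\qquad\Phi:=\sum_i4^{-i}1_{S_i}.$$
By (2.10),
$$\{|h-h'|>12K2^{-i}\}\subset S_i\subset\{|h-h'|>4K2^{-i}\}.$$
Therefore $\Phi\le|h-h'|^2\le C(\Phi+\eta^2)$ pointwise.

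For each $i$ there are at most $|\mathcal H_{j(i)}|^2$ sets $S_i$. By Bernstein's inequality, with probability at least $1-2e^{-A}$ all these sets, for all $i$, satisfy
$$|\hat\mu(S_i)-\mu(S_i)|\le\mu(S_i)/2+C(\ln|\mathcal H_{j(i)}|+i+A)/l.$$
Multiply by $4^{-i}$, sum over $i$, and use (3.4). With $\Delta:=\psi+R^5(\ln l)^3\eta^2$, we obtain for all $h,h'\in\mathcal H$
$$\|h-h'\|^2_{L_2(\mu)}\le C\big(\|h-h'\|^2_{L_2(\hat\mu)}+\Delta\big),\qquad\|h-h'\|^2_{L_2(\hat\mu)}\le C\big(\|h-h'\|^2_{L_2(\mu)}+\Delta\big).\tag{3.5}$$

*Step 3. A good function appears early in the list.* Let $k:=\lceil A\rceil$. By (1.2), $W$ splits into at most $2^k$ parts of diameter at most $3Dk^{-r}$ in $L_2(\mu)$. Group the members of $\mathcal H$ according to the parts that contain their $TJ$ constituents. There are at most $N:=2^{TJk}$ groups. By (2.11), each has squared diameter at most $9TJD^2\psi$ in $L_2(\mu)$. By (3.5), its squared diameter in $L_2(\hat\mu)$ is at most $C(J^2D^2\psi+\Delta)$.

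If the list has more than $N$ members, two of the first $N+1$ lie in one group. By the rule of listing, their empirical distance is at least the empirical distance from any member of $\mathcal H$ to the first $N$. Using (3.5) again, we find in either case a function $h$ among the first $N$ with
$$\|h-h^*\|^2_{L_2(\mu)}\le C(J^2D^2\psi+\Delta).$$
Its weight is at most $C(\ln l+TJk)\le CJ^2A$. The lists are independent of the reserved pairs, and $J\le\ln l/\ln R$. So (3.3) and Lemma 3.1 give (3.2).

Finally, $r/(1+2r-2a)>r/(1+2r)$. Taking $R=16K^2$ in (3.2) gives (1.3). Taking $R=\lceil16K^2l^{\gamma'}\rceil$ with a sufficiently small $\gamma'=\gamma'(\gamma,a,r)>0$ gives (1.4). Theorem 1.3 is proved.

## 4. Lower estimates

**Lemma 4.1.** *Let $M\ge8$ be a power of $2$, let $k,l$ be positive integers, and put $n:=kM^2$. Assume that $k\ge(l+2)\log_2n+3$, and let $0<t\le1$. On a set of $n$ points there are a class $W=\{0\}\cup\{f_b\}$ of at most $2^k$ functions with values in $\{0,t\}$ and probability measures $\mu_b$ such that*
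$$\epsilon_1(W,L_2(\mu_b))\le2tM^{-1/2}=2t(k/n)^{1/4}\quad\text{for all }b.\tag{4.1}$$
*For every estimator based on $l$ independent pairs $(x,f_b(x))$, $x\sim\mu_b$, there is $b$ with $E\|f_z-f_b\|^2_{L_2(\mu_b)}\ge t^2/16$.*

*Proof.* Let $\mathbb F$ be the field with $M$ elements. Put $N:=kM$ and $k':=\lfloor(k-1)/\log_2M\rfloor$. Consider a uniformly random $k'\times N$ matrix $G$ over $\mathbb F$.

There are at most $n^{l+1}$ nonzero vectors in $\mathbb F^N$ with at most $l+1$ nonzero coordinates. So some $l+1$ columns of $G$ are dependent with probability at most $n^{l+1}M^{-k'}\le n^{l+2}2^{1-k}\le1/4$. For a nonzero $\xi\in\mathbb F^{k'}$, the vector $\xi G$ has at least $6k$ zeros with probability at most $\binom N{6k}M^{-6k}\le2^{-6k}$. There are fewer than $2^{k-1}$ such $\xi$.

Hence we can fix $G$ so that the code $\{b=\xi G\}$ has two properties. Distinct words agree in fewer than $6k$ places. Any $l+1$ coordinates of a uniformly random word are independent and uniform.

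Take $X:=\{1,\dots,N\}\times\mathbb F$. Let $f_b$ be $t$ times the indicator of the graph $\{(i,b_i)\}$. Let $\mu_b$ be the average of the uniform measure on $X$ and the uniform measure on this graph. For $b'\ne b$,
$$\|f_{b'}\|^2_{L_2(\mu_b)}\le t^2\Big(\frac1{2M}+\frac{6k}{2N}\Big)\le\frac{4t^2}M.$$
Thus the net $\{0,f_b\}$ gives (4.1).

Now choose $b$ uniformly. The first coordinates $i_1,\dots,i_l$ of the sample points are independent of $b$. Given them, the data depend on $b$ only through $b_{i_1},\dots,b_{i_l}$. For any other $i$, the symbol $b_i$ is therefore uniform given the data. The conditional expected contribution of $\{i\}\times\mathbb F$ to the error is at least
$$\frac1N\sum_{v\in\mathbb F}\Big[\frac1{2M}(f_z(i,v)-t)^2+\Big(1-\frac1M\Big)\frac1{2M}f_z(i,v)^2\Big]\ge\frac{t^2}{8N}.$$
There are at least $N-l\ge N/2$ such $i$. The lemma is proved.

*Proof of Theorem 1.4.* For each $n$ there are $n$ points in $[0,1]^d$ such that every function on them with values in $[0,c_0n^{-a}]$ extends to an element of $H^s$. Here $c_0=c_0(s,d)\le1/4$, and the extension is a sum of smooth bumps with disjoint supports. The measures below are concentrated on such points.

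Put $k:=\lceil C_1l\ln l\rceil$, and let $M$ be the least power of $2$ with $M\ge8k^{2(r-a)/(1+4a)}$. Then $n=kM^2\asymp k^{(1+4r)/(1+4a)}$. For large $C_1$ we can apply Lemma 4.1 with $t:=c_0n^{-a}\asymp k^{-\kappa}$. The entropy numbers with index at least $k$ vanish. The others are at most
$$2tM^{-1/2}\le k^{-a}M^{-(1+4a)/2}\le k^{-r}.$$
So (1.2) holds with $D=1$, and $e(m,l)\ge c(l\ln l)^{-2\kappa}$.

The other term comes from the usual hypercube. Let $\rho_X$ be uniform on $n:=\lceil m^{1/(1+2r)}\rceil$ points, and put $t:=c_0n^{-r}$. Let $W$ consist of extensions of all $2^n$ functions with values in $\{0,t\}$ on these points, and let $y=\pm1$. Then (1.2) holds with $D=1$. For two functions that differ at one point, the Kullback–Leibler divergence between the laws of the data is at most $mt^2/n\le1/16$. Assouad's lemma [Ts, Theorem 2.12] gives $e(m,l)\ge ct^2$. Theorem 1.4 is proved.

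*Proof of the last assertion of Theorem 1.5.* Use Lemma 4.1 with $t=1$, $k=M\to\infty$ and $l=\lfloor k/(4\log_2k)\rfloor$. Suppose that the theorem held with an exponent smaller than $1/4$ and some powers of logarithms. Apply it with $\eta=1/20$ and the index $\lfloor k(\ln k)^{-C}\rfloor$, where $C$ is large. By (4.1) we get a set $\mathcal H$ with $\ln|\mathcal H|=o(l)$ that approximates every $f_b$ within $1/10$ in $L_2(\mu_b)$. After truncating its members to $[-1,1]$, Lemma 3.1 gives an estimator with expected error at most $3/100+o(1)$ for all $b$. This contradicts Lemma 4.1.

## 5. Some comparisons

The next theorem gives the answer when smoothness is replaced by the entropy condition (1.1). Its upper estimate is in the spirit of [RST]. Since $\kappa>a$ for $r>a$, it shows that the entropy in the uniform norm does not account for Theorem 1.3.

**Theorem 5.1.** *Let $0<a\le1/2$. Replace the assumption $W\subset H^s$ by $W\subset\mathcal C([0,1]^d)$ and $\epsilon_n(W,\mathcal C)\le n^{-a}$, $n\ge1$. Then Theorems 1.3 and 1.4 hold with $\kappa$ replaced by $a$, and with constants depending on $a$ in place of $s$.*

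*Proof.* For the upper estimate we may assume $l\le\lceil m^{1/a}\rceil$. In Section 3 take $\lambda=a$, and let $V_j$ be a minimal uniform $t_j$-net of $W$. Then (3.3) is immediate. Since $\eta\ge l^{-a}$, we have $\ln|V_j|\le Ct_j^{-1/a}\le Cl\eta^2t_j^{-2}$. This gives (3.4), and the rest of the proof is unchanged.

For the lower estimate, apply Lemma 4.1 with $k=\lceil C_1l\ln l\rceil$, $t=k^{-a}$, and $M$ the least power of $2$ with $M\ge8k^{2(r-a)}$. Extend the functions continuously with values in $[0,t]$. Both entropy conditions hold, and the error is at least $k^{-2a}/16$. The hypercube example applies as before.

We next compare our estimator with the empirical optimum, that is, a minimizer of $\mathcal E_z$ over $W$. The example is a quantitative relative of [KT2, Proposition 2.1].

**Proposition 5.1.** *Let $r\ge a=s/d$ and $m\ge2$. There are $W\subset H^s$ and $\rho$, with $y=0$, $f_\rho=0\in W$ and (1.2) for $D=1$, such that for every sample some empirical optimum has error at least $c(m\ln m)^{-2a(1+2r)/(1+2a)}$.*

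*Proof.* Put $k:=\lceil C_1m\ln m\rceil$, $n:=\lceil k^{(1+2r)/(1+2a)}\rceil$ and $t:=c_0n^{-a}$. Let $\rho_X$ be uniform on $n$ points as in Section 4. Let $W$ consist of the extensions of $t1_S$, where $S$ or its complement has at most $m$ points. For large $C_1$ we have $n\ge2m$, $|W|\le2^k$ and $\epsilon_1(W,L_2(\rho_X))\le t\sqrt{m/n}\le k^{-r}$. So (1.2) holds. If $S$ is the complement of the sample, then $t1_S$ has empirical risk zero and error at least $t^2/2$.

For $s=1$, $d=7$ and $r=1/2$, this error is of order $(m\ln m)^{-4/9}$, whereas Theorem 1.3 gives $m^{-1/2}$.

Our estimator does not use $\rho_X$, $r$ or $D$. It also extends to the third setting of [KT2], in which $W$ is only known to belong to a given collection, here a finite one $W_1,W_2,\dots\subset H^s$. We form the lists for each $W_j$ and add $2\ln(2j)$ to their weights. For $f_\rho\in W_j$ the bounds (1.3) and (1.4) then increase by $C\ln(2j)/m$.

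The estimator need not belong to $W$, and we make no claim about the cost of computing it. The exact power of the logarithm in the range $d/s\ge2+8r+1/r$ remains open.
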